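# A Short Regret Analysis of Thompson Sampling for Mean-Variance Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mean-variance bandit, the player values an arm by its mean and penalizes it for its variance. Zhu and Tan (2020) introduced the Thompson Sampling algorithm MVTS for Gaussian arms, and their main theorem bounds its asymptotic regret. We give a short analysis that yields the exact asymptotic constant. One inequality for exponentially tilted distributions, applied once to the mean and once to the variance, replaces their case-by-case integration. The exact constant shows that their bound is false in its stated generality. Our theorem implies it under the sign conditions that their proof implicitly uses, and on every other instance where it is true.

## 1 Introduction

A risk-averse player may accept a smaller average reward in exchange for a steadier one. The mean-variance criterion expresses this preference by scoring an arm as $\rho\mu-\sigma^2$. MVTS draws a random mean and a random variance for each arm, and plays the arm with the best resulting score. In the notation of Section 2, Theorem 3 of Zhu and Tan (2020) states that

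$$
\limsup_{n\to\infty}\frac{\mathbb E[\widetilde{\mathcal R}_n]}{\log n}\le\sum_{i=2}^K\max\left\{\frac{2}{\Gamma_{1,i}^2},\frac1{h(\sigma_i^2/\sigma_1^2)}\right\}\left(\Delta_i+2\Gamma_{i,\max}^2\right),\tag{1}
$$

where $h(u)=\frac12(u-1-\log u)$.

**This statement needs a correction.** Two arms can differ greatly in both mean and variance and still have nearly equal scores. They are then hard to rank, although the right side of (1) stays small. Section 5 gives counterexamples. We therefore prove the sharp bound, which holds on all instances, and derive (1) from it wherever (1) holds.

### 1.1 Related Work

Mean-variance bandits were studied by Sani et al. (2012) and Vakili and Zhao (2016). The closest work to ours is Zhu and Tan (2020), and we know of no other analysis of MVTS. Their hardest step bounds the expected reciprocal of the probability that the best arm draws a good index. They split the plane of empirical means and variances into four regions, and integrate Gaussian and Gamma tail estimates over each.

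Related Gaussian samplers have been analyzed for CVaR (Chang et al., 2020), entropic risk (Ang et al., 2021) and the Sharpe ratio (Shah et al., 2025). Chang and Tan (2022) and Chang (2026) treat general risk functionals, but with Dirichlet samplers. In the risk-neutral setting, Honda and Takemura (2014) treat Gaussian arms of unknown variance, and Baudry et al. (2023) simplify the analysis of Thompson Sampling by modifying the algorithm.

We borrow three ideas. The counting argument in Lemma 1 is due to Agrawal and Goyal (2017); see also Lattimore and Szepesvári (2020, Chapter 36), who treat the known-variance Gaussian case. The product bound $G_{1s}\ge p_sq_s$ in Section S-1.3 appears in Zhu and Tan (2020). Lower bounding the number of pulls through the waiting times between them follows Fan and Glynn (2022). Everything we need from these sources is proved below.

### 1.2 Contributions

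- **A simpler proof:** Lemma 2 bounds the troublesome expected reciprocal in terms of an ordinary error probability. Its proof is one exchange of integrals. It covers both the Gaussian and the Gamma samples, and removes the four regions, the median estimates and the Gamma-function calculations.
- **A corrected and sharper bound:** Theorem 1 holds for every instance and every risk tolerance. It also replaces $\Gamma_{i,\max}$ by $\Gamma_{1,i}$.
- **A matching lower bound:** Theorem 2 shows that our constant is exact for MVTS. It is not needed for the upper bound.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the results and derives the upper bound from four lemmas. Section 5 gives examples, and Section 6 concludes. The supplementary material proves the lemmas and the lower bound in full.

## 2 Problem formulation

There are $K\ge2$ arms, with reward distributions $\nu_i=\mathcal N(\mu_i,\sigma_i^2)$ and $0<\sigma_i^2\le1$. We draw an independent table of rewards $\mathcal X=(X_{i,k})$ in advance, and the $k$-th pull of arm $i$ returns $X_{i,k}\sim\nu_i$. Write $T_{i,t}$ for the number of pulls of arm $i$ in the first $t$ rounds. We use the convention $1/0=\infty$.

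**Definition 1.** For a risk tolerance $\rho\ge0$, arm $i$ has *mean-variance* $\mathrm{MV}_i=\rho\mu_i-\sigma_i^2$.

Arm 1 is the unique best arm, so $\Delta_i=\mathrm{MV}_1-\mathrm{MV}_i>0$ for $i\ge2$. Put $\Gamma_{i,j}=\mu_i-\mu_j$ and $\Gamma_{i,\max}^2=\max_j\Gamma_{i,j}^2$.

**Definition 2.** The *pseudo-regret* after $n$ rounds is

$$
\widetilde{\mathcal R}_n=\sum_{i=2}^KT_{i,n}\Delta_i+\frac1n\sum_{i=1}^K\sum_{j\ne i}T_{i,n}T_{j,n}\Gamma_{i,j}^2 .
$$

Since $\Gamma_{i,j}=\Gamma_{1,j}-\Gamma_{1,i}$, the double sum equals $2n\sum_iT_{i,n}\Gamma_{1,i}^2-2\left(\sum_iT_{i,n}\Gamma_{1,i}\right)^2$. It is also at least the contribution of the pairs that contain arm 1. Hence

$$
\sum_{i=2}^KT_{i,n}\left(\Delta_i+2\frac{T_{1,n}}n\Gamma_{1,i}^2\right)\le\widetilde{\mathcal R}_n\le\sum_{i=2}^KT_{i,n}\left(\Delta_i+2\Gamma_{1,i}^2\right).\tag{2}
$$

## 3 The MVTS algorithm

Define

$$
\hat\mu_{i,s}=\frac1s\sum_{k=1}^sX_{i,k},\qquad W_{i,s}=1+\sum_{k=1}^s(X_{i,k}-\hat\mu_{i,s})^2,\qquad\hat v_{i,s}=\frac{W_{i,s}}{s+1}.
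$$

The following is Algorithm 3 of Zhu and Tan (2020), with its recursive updates written in closed form.

> **Algorithm 1 (MVTS).** Play each arm once. In each round $t>K$:
>
> 1. For each arm $i$, with $s=T_{i,t-1}$, independently draw $\theta_{i,t}\sim\mathcal N(\hat\mu_{i,s},1/s)$ and a Gamma variable $\tau_{i,t}$ of shape $(s+1)/2$ and rate $W_{i,s}/2$.
> 2. Play the arm with the largest *index* $\rho\theta_{i,t}-1/\tau_{i,t}$.

Let $Z_s\sim\mathcal N(0,1/s)$ and $U_s\sim\chi^2_{s+1}/(s+1)$ be independent of each other and of $\mathcal X$. After $s$ pulls, the index of arm $i$ exceeds $y$ with conditional probability

$$
G_{is}(y)=\mathbb P\left(\rho(\hat\mu_{i,s}+Z_s)-\frac{\hat v_{i,s}}{U_s}>y\ \middle|\ \mathcal X\right).
$$

We use the classical fact that $\hat\mu_{i,s}\sim\mathcal N(\mu_i,\sigma_i^2/s)$ and $(W_{i,s}-1)/\sigma_i^2\sim\chi^2_{s-1}$ are independent. Here $\chi_0^2=0$.

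## 4 Regret analysis

### 4.1 Regret analysis for MVTS

For $z\in\mathbb R$ and $u>0$, let

$$
m_i(z,u)=\rho(\mu_i+z)-\frac{\sigma_i^2}u,\qquad J(z,u)=\frac{z^2}2+h(u).
$$

Thus $m_i(z,u)$ is the index of arm $i$ when its estimates are exact and the sampling noise is $(z,u)$. The function $J$ is the exponential cost of that noise. For $i\ge2$, define

$$
I_i=\min\{J(z,u):m_i(z,u)\ge\mathrm{MV}_1\}.
$$

The feasible set is closed, contains $(\Gamma_{1,i},\sigma_i^2/\sigma_1^2)$ and excludes $(0,1)$. The function $J$ has compact sublevel sets and vanishes only at $(0,1)$. So the minimum is attained and $0<I_i<\infty$.

**Theorem 1.** *Under MVTS, $\limsup_n\mathbb E[T_{i,n}]/\log n\le1/I_i$ for each $i\ge2$, and*

$$
\limsup_{n\to\infty}\frac{\mathbb E[\widetilde{\mathcal R}_n]}{\log n}\le C^*:=\sum_{i=2}^K\frac{\Delta_i+2\Gamma_{1,i}^2}{I_i}.
$$

**Corollary 1.** *If $\mu_i\le\mu_1$ and $\sigma_i^2\ge\sigma_1^2$ for all $i$, then (1) holds.*

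*Proof.* If $z<\Gamma_{1,i}$ and $u<\sigma_i^2/\sigma_1^2$, then $m_i(z,u)<\mathrm{MV}_1$. So every feasible point has $z\ge\Gamma_{1,i}\ge0$ or $u\ge\sigma_i^2/\sigma_1^2\ge1$. Since $h$ increases on $[1,\infty)$, we get $I_i\ge\min\{\Gamma_{1,i}^2/2,\ h(\sigma_i^2/\sigma_1^2)\}$. Finally, $\Gamma_{1,i}^2\le\Gamma_{i,\max}^2$. ∎

**Remark 1 (The sign conditions).** These conditions are implicit in the original proof. Its tail upper bound for a suboptimal arm (Lemma S-3 there) is derived for an empirical mean below $\mu_1$ and an empirical variance above $\sigma_1^2$. It is then applied to every suboptimal arm.

### 4.2 Comparison with a lower bound

**Theorem 2.** *Under MVTS, $\mathbb E[\widetilde{\mathcal R}_n]/\log n\to C^*$.*

**Remark 2 (The exact range of validity).** By Theorem 2, inequality (1) is true on an instance if and only if its right side is at least $C^*$. So Theorem 1 contains every true case of (1), including those outside Corollary 1.

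### 4.3 Proof of Theorem 1

Fix a threshold $y$. Call a round $t\in\{K+1,\dots,n\}$ *low* if every index is at most $y$, and *high* otherwise. Let $L_{js}$ count the low rounds with $T_{j,t-1}=s$. Let $H_j$ count the high rounds in which arm $j$ is played.

**Lemma 1 (Counting; after Agrawal and Goyal).** *For every arm $j$ and every $s\ge1$,*

$$
\mathbb E[L_{js}\mid\mathcal X]\le\frac1{G_{js}(y)}-1,\qquad\mathbb E[H_j\mid\mathcal X]\le\sum_{k\ge1}\min\{1,nG_{jk}(y)\}.
$$

Each low round is counted by exactly one $L_{1s}$, so $T_{i,n}\le1+\sum_sL_{1s}+H_i$. Therefore

$$
\mathbb E[T_{i,n}]\le\sum_{s\ge1}\mathbb E\left[\frac1{G_{1s}(y)}-1\right]+\sum_{s\ge1}\mathbb E\min\{1,nG_{is}(y)\}+1.\tag{3}
$$

The first term is the difficult one, because unlucky rewards can make $G_{1s}(y)$ arbitrarily small. We control it with the following inequality.

**Lemma 2 (Tilting).** *Let $Y$ have density $f$, distribution function $F$ and tail $\bar F=1-F>0$. Suppose that*

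$$
f(x)\le(1+|x|)\bar F(x)\quad\text{for all }x.\tag{4}
$$

*Let $V$ be independent of $Y$, with density proportional to $e^{-\lambda x}f(x)$ for some $\lambda>0$. Then*

$$
\mathbb E\left[\frac1{\bar F(V)}-1\right]\le\left(1+\frac2\lambda+\frac2{\lambda^2}\right)\sqrt{\mathbb E[(1+|V|)^2]\ \mathbb P(Y\le V)}.
$$

*Condition (4) holds for $\mathcal N(0,1)$ and for $\chi_k^2$ with $k\ge2$.*

Lowering the threshold below $\mathrm{MV}_1$ produces such a tilt for both the mean and the variance. In both cases, $\mathbb P(Y\le V)$ is exponentially small in $s$. This gives the next lemma.

**Lemma 3 (First term).** *If $y<\mathrm{MV}_1$, then $\sum_{s\ge1}\mathbb E[1/G_{1s}(y)-1]<\infty$.*

The second term needs only Chernoff bounds.

**Lemma 4 (Second term).** *Let $j$ be any arm. If $c>0$ and $y>\max_{\{J\le c\}}m_j$, then*

$$
\sum_{s\ge1}\mathbb E\min\{1,nG_{js}(y)\}\le\frac{\log n+\log\log n}c+O(1).
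$$

To finish, fix $i\ge2$ and $0<c<I_i$. On the compact set $\{J\le c\}$ we have $m_i<\mathrm{MV}_1$, so we can choose $y$ with $\max_{\{J\le c\}}m_i<y<\mathrm{MV}_1$. Lemmas 3 and 4 turn (3) into $\limsup_n\mathbb E[T_{i,n}]/\log n\le1/c$. Let $c\uparrow I_i$ and apply (2). ∎

## 5 Numerical Examples

Take $K=2$ and $\rho=1$. The point $(z,u)=(\Delta_2,1)$ is feasible, so $I_2\le\Delta_2^2/2$. Both instances below have $\Delta_2=0.1$, and hence $1/I_2\ge200$.

| $\nu_1$ | $\nu_2$ | $\Delta_2+2\Gamma_{1,2}^2$ | Right side of (1) | True limit $C^*$ |
|---|---|---|---|---|
| $\mathcal N(0,\,0.5)$ | $\mathcal N(0.4,\,1)$ | $0.42$ | $12.5\times0.42=5.25$ | at least $84$ |
| $\mathcal N(0.6,\,1)$ | $\mathcal N(0,\,0.5)$ | $0.82$ | $0.82/h(1/2)<8.5$ | at least $164$ |

By Theorem 2, both instances contradict (1). The first violates only the condition on the means in Corollary 1, and the second only the condition on the variances. So neither condition can be dropped.

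## 6 Conclusion

The expected pseudo-regret of MVTS is $(C^*+o(1))\log n$. The upper bound follows from a counting argument, one tilting inequality and Chernoff bounds. It recovers the bound of Zhu and Tan wherever that bound is valid. Lemma 2 does not involve the mean-variance objective, so it may also shorten the analysis of Gaussian samplers for other risk measures.

## References

- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson Sampling. *Journal of the ACM*, 64(5), 2017.
- M. L. Ang, E. Y. Y. Lim and J. Q. L. Chang. Thompson Sampling for Gaussian entropic risk bandits. arXiv:2105.06960, 2021.
- D. Baudry, K. Suzuki and J. Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.
- J. Q. L. Chang. Asymptotic optimality of Thompson Sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.
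- J. Q. L. Chang and V. Y. F. Tan. A unifying theory of Thompson Sampling for continuous risk-averse bandits. *AAAI*, 2022.
- J. Q. L. Chang, Q. Zhu and V. Y. F. Tan. Risk-constrained Thompson Sampling for CVaR bandits. arXiv:2011.08046, 2020.
- A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, 1998.
- L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
- J. Honda and A. Takemura. Optimality of Thompson Sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Sani, A. Lazaric and R. Munos. Risk-aversion in multi-armed bandits. *NeurIPS*, 2012.
- M. T. Shah, S. Khurshid and G. Ghatak. Order optimal regret bounds for Sharpe ratio optimization under Thompson Sampling. arXiv:2508.13749, 2025.
- S. Vakili and Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257, 2016.
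- Q. Zhu and V. Y. F. Tan. Thompson Sampling algorithms for mean-variance bandits. *ICML*, PMLR 119:11599–11608, 2020.

# Supplementary Material

Implied constants may depend on the instance and on the fixed parameters $y$, $c$ and $\varepsilon$, but not on $s$ or $n$.

## S-1 Proofs of the lemmas

### S-1.1 Proof of Lemma 1

Write $G=G_{js}(y)$. The first claim is trivial if $G=0$, so assume $G>0$. Condition on $\mathcal X$ and on a history before round $t$ with $T_{j,t-1}=s$. The indices in round $t$ are then independent.

Let $Q$ be the probability that all indices other than that of arm $j$ are at most $y$. The round is low with probability $(1-G)Q$, and arm $j$ is played with probability at least $GQ$. Averaging over histories gives

$$
\mathbb P(t\text{ is low},\ T_{j,t-1}=s\mid\mathcal X)\le\left(\frac1G-1\right)\mathbb P(j\text{ is played at }t,\ T_{j,t-1}=s\mid\mathcal X).
$$

The events on the right are disjoint as $t$ varies, so summing over $t$ proves the first claim.

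For the second claim, suppose that the $(k+1)$-st pull of arm $j$ occurs in a high round. Then in some round $t\le n$ with $T_{j,t-1}=k$, the index of arm $j$ exceeds $y$. By a union bound, this has conditional probability at most $\min\{1,nG_{jk}(y)\}$. Sum over $k$. ∎

### S-1.2 Proof of Lemma 2

We have $1/\bar F-1=F+F^2/\bar F$. Write the density of $V$ as $Ce^{-\lambda x}f(x)$. Using (4), and then $F(x)^2=2\int_{-\infty}^xF(w)f(w)\,dw$ with Tonelli's theorem,

$$
\begin{aligned}
\mathbb E\left[\frac{F(V)^2}{\bar F(V)}\right]&\le\int Ce^{-\lambda x}(1+|x|)F(x)^2\,dx\\
&=2\int F(w)\,Ce^{-\lambda w}f(w)\int_0^\infty e^{-\lambda t}(1+|w+t|)\,dt\,dw\\
&\le2\,\mathbb E\left[F(V)\left(\frac{1+|V|}\lambda+\frac1{\lambda^2}\right)\right].
\end{aligned}
$$

Hence $\mathbb E[1/\bar F(V)-1]\le(1+2/\lambda+2/\lambda^2)\,\mathbb E[(1+|V|)F(V)]$. The stated bound follows by Cauchy–Schwarz, since $\mathbb E[F(V)^2]\le\mathbb E[F(V)]=\mathbb P(Y\le V)$.

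Condition (4) is a standard hazard-rate bound for both distributions.

- For $\mathcal N(0,1)$ and $x<0$, we have $f(x)<1/2<\bar F(x)$. For $x\ge0$, integrate $-\frac{d}{dw}\frac{f(w)}{1+w}=\frac{1+w+w^2}{(1+w)^2}f(w)\le f(w)$ over $[x,\infty)$.
- For $\chi_k^2$ with $k\ge2$, we have $f(x+t)\ge e^{-t/2}f(x)$ for $t\ge0$. Integrating over $t$ gives $\bar F(x)\ge2f(x)$. ∎

### S-1.3 Bounding the first term of (3): proof of Lemma 3

Write $y=\mathrm{MV}_1-(1+\rho)\varepsilon$ with $\varepsilon>0$, and set

$$
p_s=\mathbb P(\hat\mu_{1,s}+Z_s>\mu_1-\varepsilon\mid\mathcal X),\qquad q_s=\mathbb P(\hat v_{1,s}/U_s<\sigma_1^2+\varepsilon\mid\mathcal X).
$$

Independence of $Z_s$ and $U_s$ gives $G_{1s}(y)\ge p_sq_s$. Independence of $\hat\mu_{1,s}$ and $W_{1,s}$ then gives

$$
\mathbb E[1/G_{1s}(y)]\le\mathbb E[1/p_s]\ \mathbb E[1/q_s].
$$

It suffices to show that each factor is finite for all $s\ge1$ and tends to 1 exponentially fast.

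*The mean.* Put $\lambda=\varepsilon\sqrt s\ge\varepsilon$. In Lemma 2, take $Y\sim\mathcal N(0,1)$ and its tilt $V\sim\mathcal N(-\lambda,1)$. Then

$$
p_s=\bar F(\xi),\qquad\text{where }\ \xi=\sqrt s\,(\mu_1-\varepsilon-\hat\mu_{1,s})\sim\mathcal N(-\lambda,\sigma_1^2).
$$

Since $\sigma_1\le1$, the density of $\xi$ is at most $1/\sigma_1$ times that of $V$. Since $V-Y\sim\mathcal N(-\lambda,2)$, we have $\mathbb P(Y\le V)\le e^{-s\varepsilon^2/4}$. Also $\mathbb E[(1+|V|)^2]=O(s)$. Lemma 2 gives

$$
\mathbb E\left[\frac1{p_s}-1\right]\le\frac1{\sigma_1}\mathbb E\left[\frac1{\bar F(V)}-1\right]=O\left(\sqrt s\,e^{-s\varepsilon^2/8}\right).
$$

*The variance.* Put $r=\sigma_1^2/(\sigma_1^2+\varepsilon)<1$, and now take $Y\sim\chi_{s+1}^2$. Then

$$
q_s=\bar F\big(r(S+\sigma_1^{-2})\big),\qquad\text{where }\ S=(W_{1,s}-1)/\sigma_1^2\sim\chi_{s-1}^2 .
$$

Let $V=r(S+S')$, where $S'\sim\chi_2^2$ and $S,S',Y$ are independent. Then $V\sim r\chi_{s+1}^2$, which is the tilt of $Y$ with $\lambda=(1-r)/(2r)$. We have $\mathbb E[(1+V)^2]=O(s^2)$ and

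$$
\mathbb P(Y\le V)\le\mathbb E\,e^{\lambda(V-Y)/2}=\big[(1-\lambda r)(1+\lambda)\big]^{-(s+1)/2}=\kappa^{s+1},\qquad\kappa=\frac{2\sqrt r}{1+r}<1.
$$

The event $\{S'\ge\sigma_1^{-2}\}$ is independent of $S$ and has probability $e^{-1/(2\sigma_1^2)}$. On this event, $\bar F(V)\le q_s$. Lemma 2 therefore gives

$$
\mathbb E\left[\frac1{q_s}-1\right]\le e^{1/(2\sigma_1^2)}\,\mathbb E\left[\frac1{\bar F(V)}-1\right]=O\left(s\,\kappa^{s/2}\right).\qquad∎
$$

### S-1.4 Bounding the second term of (3): proof of Lemma 4

The two-sided Chernoff bounds for Gaussian and chi-square variables state that, for $x\ge0$ and $k\ge1$,

$$
\mathbb P(sZ_s^2/2>x)\le2e^{-x},\qquad\mathbb P\big(k\,h(\chi_k^2/k)>x\big)\le2e^{-x}.\tag{S-1}
$$

So the independent variables $sZ_s^2/2$ and $s\,h(U_s)$ are each stochastically dominated by $\log2$ plus a standard exponential variable. A sum of two independent standard exponentials has tail $(1+x)e^{-x}$. Hence

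$$
\mathbb P(J(Z_s,U_s)>c)\le4(1+cs)e^{-cs}.
$$

Let $B_s$ be the event that $|\hat\mu_{j,s}-\mu_j|>\delta$ or $|\hat v_{j,s}-\sigma_j^2|>\delta$. For any fixed $\delta>0$, the same Chernoff bounds show that $\mathbb P(B_s)$ decays exponentially in $s$.

On $\{J\le c\}$, the coordinate $u$ has a positive minimum $u_{\min}$. Choose $\delta$ so that $\delta(\rho+1/u_{\min})\le y-\max_{\{J\le c\}}m_j$. Outside $B_s$, the index can then exceed $y$ only if $J(Z_s,U_s)>c$, so $G_{js}(y)\le4(1+cs)e^{-cs}$.

With $s_n=(\log n+\log\log n)/c$, we obtain

$$
\sum_{s\ge1}\mathbb E\min\{1,nG_{js}(y)\}\le s_n+\sum_{s\ge1}\mathbb P(B_s)+4n\sum_{s>s_n}(1+cs)e^{-cs}.
$$

The middle term is finite, and the last is $O(ns_ne^{-cs_n})=O(1)$. ∎

## S-2 Proof of Theorem 2

We use Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2) for averages of $\mathcal N(0,1)$ and $\chi_1^2$ variables. It gives, for fixed $z>0$ and $u>1$,

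$$
\mathbb P(Z_s\ge z)=e^{-sz^2/2+o(s)},\qquad\mathbb P(U_s\ge u)=e^{-sh(u)+o(s)}.\tag{S-2}
$$

Fix $i\ge2$ and $c>I_i$. A minimizer in the definition of $I_i$ has $z\ge0$ and $u\ge1$. Otherwise, raising $z$ to 0 or $u$ to 1 would preserve feasibility and lower $J$. Increasing both coordinates slightly gives $z_0>0$ and $u_0>1$ with

$$
c_0:=J(z_0,u_0)<c,\qquad m_i(z_0,u_0)>\mathrm{MV}_1.
$$

Choose the threshold $y$ strictly between $\mathrm{MV}_1$ and $m_i(z_0,u_0)$, and put $\ell_n=(\log n)/c$. On the event $\{T_{i,n}\le\ell_n\}$, counting the low and high rounds gives

$$
n-K=\sum_{s\le\ell_n}L_{is}+\sum_{j=1}^KH_j.\tag{S-3}
$$

We show that each sum, divided by $n$, tends to zero in probability.

*High rounds.* For every arm $j$, we have $m_j(0,1)=\mathrm{MV}_j<y$. The sublevel sets of $J$ shrink to $(0,1)$, so Lemma 4 applies at a sufficiently small level. With Lemma 1, it gives $\mathbb E[H_j]=O(\log n)$. Markov's inequality then gives $H_j/n\to0$ in probability.

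*Low rounds.* Every $G_{is}(y)$ is positive. For $\rho>0$, this holds because $Z_s$ is unbounded. For $\rho=0$, it holds because $y<0$ and $U_s$ is unbounded.

By the strong law of large numbers, almost surely $\rho(\hat\mu_{i,s}+z_0)-\hat v_{i,s}/u_0>y$ for all large $s$. For these $s$, (S-2) gives

$$
G_{is}(y)\ge\mathbb P(Z_s\ge z_0)\,\mathbb P(U_s\ge u_0)=e^{-c_0s+o(s)}.
$$

By Lemma 1, almost surely,

$$
\mathbb E\Big[\sum_{s\le\ell_n}L_{is}\ \Big|\ \mathcal X\Big]\le n^{c_0/c+o(1)}=o(n).
$$

The conditional Markov inequality and bounded convergence show that $n^{-1}\sum_{s\le\ell_n}L_{is}\to0$ in probability.

It now follows from (S-3) that $\mathbb P(T_{i,n}\le(\log n)/c)\to0$ for every $i\ge2$ and $c>I_i$. Theorem 1 also gives $T_{1,n}/n\to1$ in probability. By the lower bound in (2), for every $\eta\in(0,1)$,

$$
\mathbb P\big(\widetilde{\mathcal R}_n\ge(1-\eta)C^*\log n\big)\to1.
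$$

Since $\widetilde{\mathcal R}_n\ge0$, we conclude that $\liminf_n\mathbb E[\widetilde{\mathcal R}_n]/\log n\ge C^*$. Theorem 1 supplies the matching upper bound. ∎
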